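# A short proof of root n consistency for convolutions of kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schick and Wefelmeyer (2004) proved functional central limit theorems in $C_0(\mathbb R)$ and $L_1$ for a convolution of kernel estimators, which estimates the density of a sum of independent random variables. They assume smoothness of this density and of the densities obtained by omitting one summand, suitable kernels and bandwidths, and, in $L_1$, a tail condition. We give a short proof of both theorems under these assumptions. One smoothing inequality removes the kernel from the linear term and also reduces the limit theorem in $C_0(\mathbb R)$ to the one in $L_2$. In $L_1$ the same argument works with a weighted $L_2$-norm. No tightness criterion or Donsker theorem is invoked, and the stochastic expansions are obtained in mean.

*AMS subject classifications.* 62G07, 62G20, 60F17.

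*Key words and phrases.* Convolution estimator, parametric rate, functional central limit theorem, Hilbert space, approximate identity.

## 1. Introduction

A convolution of kernel density estimators can converge at the rate $n^{-1/2}$ although none of its factors does. Pointwise results of this type go back to Frees (1994) and Saavedra and Cao (2000). Schick and Wefelmeyer (2004) obtained functional versions in $L_1$ and in $C_0(\mathbb R)$, the space of continuous functions vanishing at infinity with the sup-norm. Giné and Mason (2007) treat the corresponding U-statistics for general functions of several observations, uniformly in the bandwidth. Their theory is more general. It rests on inequalities for U-processes and, for the sup-norm, on Donsker classes. For related results see Schick and Wefelmeyer (2007b) and Nickl (2009).

In this note we reprove the two theorems of Schick and Wefelmeyer (2004). Let $X,X_1,X_2,\dots$ be independent and identically distributed random elements of a measurable space. Let $u_1,\dots,u_m$, $m\ge2$, be real measurable functions such that $U_i=u_i(X)$ has a density $f_i$. The target is $g=f_1*\dots*f_m$, and $g_i$ denotes this convolution with $f_i$ left out. For kernels $k_i$ and non-random bandwidths $b=(b_1,\dots,b_m)$, put $k_{i,b_i}(y)=k_i(y/b_i)/b_i$ and
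$$
\hat f_i(y)=\frac1n\sum_{j=1}^n k_{i,b_i}(y-u_i(X_j)),\qquad \hat g=\hat f_1*\dots*\hat f_m,\qquad K_b=k_{1,b_1}*\dots*k_{m,b_m}.
$$
Under the smoothness, kernel, bandwidth and tail conditions stated in Theorems 1 and 2, the process $n^{1/2}(\hat g-g)$ is asymptotically equivalent to
$$
\mathbb H_n=n^{-1/2}\sum_{j=1}^n\xi_j,\qquad \xi_j(y)=\sum_{i=1}^m\big(g_i(y-u_i(X_j))-g(y)\big),\tag{1.1}
$$
and $\mathbb H_n$ has a Gaussian limit.

The original proof is organized around tightness. In each of the two spaces it describes the compact sets and controls the oscillations and tails of the linear term. It then uses tightness a second time to compare $\mathbb H_n*K_b$ with $\mathbb H_n$. We replace these steps by the observation that, if the $g_i$ are absolutely continuous with integrable derivatives,
$$
\sup_n E\|\mathbb H_n*K_b-\mathbb H_n\|_\infty\to0\quad\text{as }b\to0.\tag{1.2}
$$
This takes two lines to prove. With $b$ depending on $n$, it removes the kernel. With $b$ held fixed, it gives the limit theorem, because $\mathbb H_n$ converges in distribution in the Hilbert space $L_2$ and convolution with $K_b$ maps $L_2$ continuously into $C_0(\mathbb R)$. In $L_1$, a weighted $L_2$-norm handles both the limit theorem and the nonlinear terms, and it replaces the lemma of Devroye (1992) used in the original.

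Several ingredients are borrowed. The split into bias, linear and nonlinear terms, the identity (2.3), and the $L_2$-bound on the nonlinear terms are from Schick and Wefelmeyer (2004). For $m=2$, the decomposition (2.5) appears in Schick and Wefelmeyer (2013, Section 2). The closest precedent for passing from $L_2$ to $C_0(\mathbb R)$ by convolution is Schick and Wefelmeyer (2007a, Section 4). That argument still verifies a tightness criterion, and it would require square-integrable $g_i'$ and finite means, neither of which is assumed in Theorem 1. Proving central limit theorems by approximation, as in Lemmas 1 and 2, is standard; see Ledoux and Talagrand (1991, Chapter 10). Weighted $L_2$-norms are a familiar way to control $L_1$-norms; compare Giné and Mason (2007, Theorem 3). Our contribution is the reduction through (1.2) and the resulting common proof of the two theorems.

Section 2 treats $C_0(\mathbb R)$, and Section 3 makes the changes needed for $L_1$.

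## 2. Convergence in $C_0(\mathbb R)$

We take $b\in(0,1]^m$ and write $C$ for finite constants that depend on neither $n$ nor $b$. Let $\mathcal A$ consist of the integrable functions $h$ of the form $h(y)=\int_{-\infty}^y h'(t)\,dt$ with $h'$ integrable. Such functions lie in $C_0(\mathbb R)$ and in $L_2$. If $g_i\in\mathcal A$, then also $g=g_i*f_i\in C_0(\mathbb R)$. Translation is continuous in each function space used below, so our random functions are Borel random elements.

We use Young's inequality $\|a*c\|_p\le\|a\|_p\|c\|_1$ without comment. For $a,c\in L_2$, the Cauchy–Schwarz inequality and approximation by continuous functions with compact support give
$$
a*c\in C_0(\mathbb R),\qquad \|a*c\|_\infty\le\|a\|_2\|c\|_2.\tag{2.1}
$$

Let $F_i$ be the distribution function of $U_i$, and $\mathbb F_i$ the empirical distribution function of $u_i(X_1),\dots,u_i(X_n)$. Let $\nu_i$ be the signed measure with distribution function $\Delta_i=n^{1/2}(\mathbb F_i-F_i)$. Then $\mathbb H_n=\sum_i\nu_i*g_i$. For bounded integrable $h$,
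$$
E\|\nu_i*h\|_2^2=\int\operatorname{Var}h(y-U_i)\,dy\le\|h\|_2^2.\tag{2.2}
$$
For $h\in\mathcal A$, Fubini's theorem gives
$$
\nu_i*h(y)=\iint \mathbf 1[u\le y-t]\,h'(t)\,dt\,\nu_i(du)=\Delta_i*h'(y).\tag{2.3}
$$
The only fact about empirical processes that we need is the classical bound $E\|\Delta_i\|_\infty\le C$. Remark 1 recalls its proof.

The next two lemmas are textbook facts, proved here for completeness.

**Lemma 1.** *Let $Y_n$ be random elements of a separable Banach space. Suppose that for every $\varepsilon>0$ there is a sequence $Z_n$ that converges in distribution and satisfies $\sup_nE\|Y_n-Z_n\|\le\varepsilon$. Then $Y_n$ converges in distribution.*

*Proof.* On the laws of a complete separable metric space, the bounded Lipschitz metric is complete and metrizes weak convergence (Dudley, 2002, Theorem 11.3.3 and Corollary 11.5.5). In this metric the laws of $Y_n$ and $Z_n$ are at distance at most $\varepsilon$. Hence the laws of $Y_n$ form a Cauchy sequence. □

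**Lemma 2.** *Let $\eta_1,\eta_2,\dots$ be i.i.d. centered random elements of a separable Hilbert space with $E\|\eta_1\|^2<\infty$. Then $S_n=n^{-1/2}\sum_{j=1}^n\eta_j$ converges in distribution.*

*Proof.* Let $\Pi_N$ be the projection on the first $N$ vectors of an orthonormal basis. Then $\Pi_NS_n$ converges in distribution by the multivariate central limit theorem. Moreover, $E\|S_n-\Pi_NS_n\|^2=E\|\eta_1-\Pi_N\eta_1\|^2\to0$ as $N\to\infty$. Apply Lemma 1. □

Fix an integer $r\ge1$ and $\alpha\in(0,1]$. We write $g\in\mathcal G_{r,\alpha}$ if $g$ has $r$ derivatives and $|g^{(r)}(y)-g^{(r)}(z)|\le C|y-z|^\alpha$ for all $y,z$. We write $k\in\mathcal K_{r,\alpha}$ if $k$ is bounded and integrable and
$$
\int k(v)\,dv=1,\qquad \int v^sk(v)\,dv=0\quad(s=1,\dots,r),\qquad \int|v|^{r+\alpha}|k(v)|\,dv<\infty.
$$
Schick and Wefelmeyer (2004) require uniformly continuous integrable kernels. These are bounded, so our class contains theirs.

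**Theorem 1.** *Suppose that $g\in\mathcal G_{r,\alpha}$ and that $g_i\in\mathcal A$ and $k_i\in\mathcal K_{r,\alpha}$ for all $i$. Let the bandwidths satisfy $n(\min b_i)^2\to\infty$ and $n(\max b_i)^{2(r+\alpha)}\to0$. Then*
$$
E\|n^{1/2}(\hat g-g)-\mathbb H_n\|_\infty\to0,
$$
*and both $\mathbb H_n$ and $n^{1/2}(\hat g-g)$ converge in distribution in $C_0(\mathbb R)$ to a centered Gaussian process with covariance function*
$$
\Gamma(s,t)=\operatorname{Cov}\Big(\sum_{i=1}^m g_i(s-U_i),\ \sum_{i=1}^m g_i(t-U_i)\Big).\tag{2.4}
$$

*Proof.* By (2.1), $\hat g\in C_0(\mathbb R)$. Put $\bar f_i=f_i*k_{i,b_i}$ and $D_i=\nu_i*k_{i,b_i}$, so that $\hat f_i=\bar f_i+n^{-1/2}D_i$. Multiply out $\hat f_1*\dots*\hat f_m$. The term with no factor $D_i$ is $g*K_b$. The terms with exactly one such factor add up to $n^{-1/2}\mathbb H_n*K_b$. Group the other terms by their first two factors $D_i$ and $D_j$. This gives
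$$
n^{1/2}(\hat g-g)-\mathbb H_n=n^{1/2}(g*K_b-g)+(\mathbb H_n*K_b-\mathbb H_n)+n^{-1/2}\sum_{i<j}D_i*D_j*\rho_{ij}.\tag{2.5}
$$
Here $\rho_{ij}$ is the convolution of the $\bar f_l$ with $l<j$, $l\ne i$, and the $\hat f_l$ with $l>j$. It is absent if $m=2$, and otherwise $\|\rho_{ij}\|_1\le\prod_{l\ne i,j}\|k_l\|_1$.

With $\kappa(v)=k_1(v_1)\cdots k_m(v_m)$ and $b\cdot v=\sum_i b_iv_i$, we have for bounded $h$, and almost everywhere for integrable $h$,
$$
h*K_b(y)-h(y)=\int_{\mathbb R^m}\big(h(y-b\cdot v)-h(y)\big)\kappa(v)\,dv.\tag{2.6}
$$

*The bias.* The Taylor remainder of $g$ is
$$
R_t(y)=g(y-t)-\sum_{s=0}^r\frac{(-t)^s}{s!}g^{(s)}(y)=\frac{(-t)^r}{(r-1)!}\int_0^1(1-\theta)^{r-1}\big(g^{(r)}(y-\theta t)-g^{(r)}(y)\big)\,d\theta,
$$
so $\|R_t\|_\infty\le C|t|^{r+\alpha}$. Every monomial in $v$ of degree $1,\dots,r$ integrates to zero against $\kappa$. Hence (2.6) yields
$$
\|g*K_b-g\|_\infty\le\int\|R_{b\cdot v}\|_\infty|\kappa(v)|\,dv\le C(\max b_i)^{r+\alpha}.\tag{2.7}
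$$

*The linear term.* By (2.3), $\mathbb H_n*K_b-\mathbb H_n=\sum_i\Delta_i*(g_i'*K_b-g_i')$. Therefore, for all $n$ and $b$,
$$
E\|\mathbb H_n*K_b-\mathbb H_n\|_\infty\le\sum_{i=1}^m E\|\Delta_i\|_\infty\,\|g_i'*K_b-g_i'\|_1\le C\omega(b),\tag{2.8}
$$
where $\omega(b)=\sum_i\|g_i'*K_b-g_i'\|_1$. We have $\omega(b)\to0$ as $b\to0$, by (2.6), continuity of translation in $L_1$ and dominated convergence. This is (1.2).

*The nonlinear terms.* By (2.2), $E\|D_i\|_2^2\le\|k_i\|_2^2/b_i$. Thus (2.1) and the Cauchy–Schwarz inequality give
$$
E\|D_i*D_j*\rho_{ij}\|_\infty\le C\,E\big(\|D_i\|_2\|D_j\|_2\big)\le C(b_ib_j)^{-1/2}.\tag{2.9}
$$
Inserting the three bounds into (2.5), we obtain
$$
E\|n^{1/2}(\hat g-g)-\mathbb H_n\|_\infty\le C\Big(n^{1/2}(\max b_i)^{r+\alpha}+\omega(b)+\sum_{i<j}(nb_ib_j)^{-1/2}\Big),\tag{2.10}
$$
which tends to zero under the bandwidth conditions.

*The limit.* The $\xi_j$ in (1.1) are i.i.d., centered and bounded in $L_2$. By Lemma 2, $\mathbb H_n$ converges in distribution in $L_2$. Now hold $b$ fixed. Since $K_b\in L_2$, it follows from (2.1) and the continuous mapping theorem that $Z_n=\mathbb H_n*K_b$ converges in distribution in $C_0(\mathbb R)$. By (2.8), $\sup_nE\|\mathbb H_n-Z_n\|_\infty$ is as small as we please for small $b$. So $\mathbb H_n$ converges in distribution in $C_0(\mathbb R)$ by Lemma 1. The multivariate central limit theorem shows that the limit is centered Gaussian with covariance function (2.4). By (2.10), $n^{1/2}(\hat g-g)$ has the same limit. □

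**Remark 1.** The bound $E\|\Delta_i\|_\infty\le C$ is immediate from the inequality of Dvoretzky, Kiefer and Wolfowitz (1956). It also has the following well-known direct proof. Since $F_i$ is continuous, we may take $U_i$ uniform on $(0,1)$. Then $\mathbf 1[U_i>t]/(1-t)$ is a martingale on $[0,1/2]$, and hence so is $\Delta_i(t)/(1-t)$. The latter has second moment $1$ at $t=1/2$, so Doob's inequality gives $E\sup_{t\le1/2}\Delta_i^2(t)\le4$. By symmetry, $E\|\Delta_i\|_\infty^2\le8$.

**Remark 2.** By (2.10), the condition $n(\min b_i)^2\to\infty$ can be weakened to $nb_ib_j\to\infty$ for all $i<j$. The same will be true in Theorem 2.

## 3. Convergence in $L_1$

We keep the decomposition (2.5) and replace $L_2$ by the separable Hilbert space $L_2(w)$ with
$$
\|h\|_w^2=\int w(y)h^2(y)\,dy,\qquad w(y)=1+y^2.
$$
Since $\int dy/w(y)=\pi$, the Cauchy–Schwarz inequality gives
$$
\|h\|_1\le\pi^{1/2}\|h\|_w.\tag{3.1}
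$$
Put $\psi_i=(F_i(1-F_i))^{1/2}$. The analogue of (2.2) is as follows.

**Lemma 3.** *If $\psi_i$ is integrable, then $EU_i^2<\infty$, and $E\|\nu_i*h\|_w^2\le 2Ew(U_i)\,\|h\|_w^2$ for all bounded $h\in L_2(w)$.*

*Proof.* Let $\tau(t)=P(|U_i|>t)^{1/2}$. For large $t$ we have $\tau(t)\le2^{1/2}(\psi_i(t)+\psi_i(-t))$, so $c=\int_0^\infty\tau(t)\,dt$ is finite. As $\tau$ is non-increasing, $t\tau(t)\le c$. Hence $EU_i^2=2\int_0^\infty t\tau^2(t)\,dt\le2c^2$. Finally, $w(y+u)\le2w(y)w(u)$ implies
$$
E\|\nu_i*h\|_w^2\le\int w(y)\,Eh^2(y-U_i)\,dy=\int Ew(y+U_i)\,h^2(y)\,dy\le2Ew(U_i)\,\|h\|_w^2.\qquad\square
$$

We write $g\in\mathcal G_r$ if $g$ has $r$ derivatives and $g^{(r)}\in\mathcal A$.

**Theorem 2.** *Suppose that $g\in\mathcal G_r$ and that $\psi_i\in L_1$, $g_i\in\mathcal A$ and $k_i\in\mathcal K_{r,1}$ for all $i$. Let the bandwidths satisfy $n(\min b_i)^2\to\infty$ and $n(\max b_i)^{2(r+1)}\to0$. Then*
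$$
E\|n^{1/2}(\hat g-g)-\mathbb H_n\|_1\to0,
$$
*and both $\mathbb H_n$ and $n^{1/2}(\hat g-g)$ converge in distribution in $L_1$ to a centered Gaussian process with covariance function (2.4).*

*Proof.* We check that (2.7)–(2.9) hold in the $L_1$-norm, with $\alpha=1$.

*The bias.* Since $g^{(r)}\in\mathcal A$, we have $\|g^{(r)}(\cdot-t)-g^{(r)}\|_1\le|t|\,\|g^{(r+1)}\|_1$. Hence $\|R_t\|_1\le C|t|^{r+1}$, and (2.7) follows as before.

*The linear term.* Since $E\Delta_i^2(y)=\psi_i^2(y)$, we have $E\|\Delta_i\|_1\le\|\psi_i\|_1$. This gives (2.8).

*The nonlinear terms.* The kernel $k_i$ is bounded and $r+1\ge2$, so $\|k_i\|_w<\infty$. Since $b_i\le1$, we have $\|k_{i,b_i}\|_w^2\le\|k_i\|_w^2/b_i$, and Lemma 3 gives $E\|D_i\|_w^2\le C/b_i$. By (3.1), $\|D_i*D_j\|_1\le\pi\|D_i\|_w\|D_j\|_w$, and (2.9) follows.

Thus (2.10) holds in the $L_1$-norm, which proves the first assertion.

*The limit.* By Lemma 3, the bounded density $g_i$ has a finite second moment, so $g_i\in L_2(w)$. Lemma 3 with $n=1$ then gives $E\|\xi_1\|_w^2<\infty$. By Lemma 2, $\mathbb H_n$ converges in distribution in $L_2(w)$, and hence in $L_1$ by (3.1). So does $n^{1/2}(\hat g-g)$, with the same limit. For bounded measurable $\varphi$, the scalar central limit theorem and Fubini's theorem show that $\int\varphi(y)\mathbb H_n(y)\,dy$ is asymptotically centered normal with variance $\iint\varphi(s)\varphi(t)\Gamma(s,t)\,ds\,dt$. This identifies the limit. □

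**Remark 3.** The limit in Theorem 2 can be realized as the continuous Gaussian process $\mathbb G$ from the last step of the proof of Theorem 1, whose construction needs no smoothness beyond $g_i\in\mathcal A$. Indeed, $E\|\mathbb G\|_w^2=\int w(y)\Gamma(y,y)\,dy=E\|\xi_1\|_w^2<\infty$. So $\mathbb G$ has integrable paths, and $\int\varphi(y)\mathbb G(y)\,dy$ has the normal law found above.
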